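# Accelerating and Stalling Column Generation via Flexible Dual Optimal Inequalities in Entity Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Lokhande, Wang, Singh and Yarkony introduced flexible dual optimal inequalities (F-DOIs) to speed up column generation for entity resolution. F-DOIs have a parameter $K$ that sets the number of thresholds, and in their experiments the running time falls as $K$ grows. We ask how the number of iterations can depend on $K$, and prove that the dependence is arbitrary. Label each of the settings "no DOIs", $K=0,1,2,\dots$ as slow or fast, giving all large $K$ the same label. Then there are instances with $n$ records and polynomially bounded integer weights on which every slow setting takes $2^{\Omega(n)}$ iterations and every fast setting takes $O(n)$. Both bounds hold for all choices of optimal dual solutions and all ways of breaking ties in pricing. Thus one more threshold can save an exponential factor or cost one. We also give instances that are exponentially slow for every stabilization scheme based on removing records from columns.

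## 1 Introduction

**The Problem Setup.** Entity resolution groups records that describe the same object. Lokhande et al. (2020) write it as minimum weight set packing (MWSP) with pairwise costs, and solve the linear programming (LP) relaxation by column generation (CG). CG alternates between a restricted master problem (RMP) over the groups found so far and a pricing step that finds a new group.

**Traditional Approaches.** CG is often slow because the dual solutions of the RMP oscillate. Dual optimal inequalities (DOIs) restrict these solutions without changing the final bound (Valério de Carvalho 2005; Ben Amor et al. 2006; Gschwind and Irnich 2016). The varying DOIs of Yarkony et al. (2020) let a record be removed from a group at a charge that depends only on the record. F-DOIs let the charge depend on the group too, and round it to one of $K+1$ thresholds per record.

**What Does a Threshold Buy?** Lokhande et al. report speedups of 20% to 60% over varying DOIs, growing with $K$. The existing theory shows that every $K$ gives the correct LP value, but says nothing about the number of iterations. Can a threshold save more than a constant factor? Can it do harm? Is there a value of $K$ beyond which nothing more is gained?

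**Core Contribution.** We answer these questions for CG with exact pricing.

1. On one family of instances, CG takes $2^{\Omega(n)}$ iterations with varying DOIs or none, and at most $2n$ with F-DOIs for every $K\ge1$ (Proposition 2).
2. Every eventually constant pattern of exponential and linear behavior in $K$ occurs (Proposition 4). This is our main result.
3. No scheme that removes records from generated groups avoids an exponential worst case. The strongest such scheme can be exponentially slower than using no DOIs (Proposition 3).
4. Slow runs can stay far from optimal. With varying DOIs or none, the RMP value after $T$ iterations can be an $O(\log T/n)$ fraction of the optimum (Proposition 5).

**Paper Organization.** Section 2 fixes the algorithm and discusses related work. Section 3 develops two tools, and Section 4 uses them to build the instances. Section 5 concludes. The Appendix proves Proposition 1.

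## 2 Preliminaries

We recall CG in Section 2.1 and F-DOIs in Section 2.2. Section 2.3 restates the stabilized RMP as a packing problem.

### 2.1 MWSP and Column Generation

**Records and Hypotheses.** Let $\mathcal D$ be a set of $n$ records. A *hypothesis* is a subset $g\subseteq\mathcal D$. We negate the costs $\theta$ and $\Gamma$ of Lokhande et al., and work with weights $w_{dd'}=-2\theta_{dd'}$ and values
$$v(g)=-\Gamma_g=\sum_{\{d,d'\}\subseteq g}w_{dd'}.$$
The LP maximizes $\sum_g v(g)\gamma_g$ over $\gamma\ge0$, subject to $\sum_{g\ni d}\gamma_g\le1$ for all $d$. Its dual variables $\pi_d\ge0$ are *prices*. We write $\pi(S)=\sum_{d\in S}\pi_d$, and do likewise for other vectors.

**Instances.** We specify an instance by listing *allowed* pairs with nonnegative integer weights. Every other pair is *blocked* and has weight $-L$, where $L$ is one plus the sum of the listed weights. A hypothesis is *feasible* if it has no blocked pair. Infeasible hypotheses have negative value and play no role. Dividing by $L$ puts all costs in $[-\frac12,\frac12]$, the range produced by a probabilistic classifier.

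**Runs.** We study Algorithm 1 of Lokhande et al. It starts with $\hat{\mathcal G}=\emptyset$. Each iteration takes prices from an optimal dual solution of the RMP over $\hat{\mathcal G}$, and finds a hypothesis of largest *reduced profit* $v(g)-\pi(g)$. If that profit is positive, $g$ is *generated*, that is, added to $\hat{\mathcal G}$. Otherwise the algorithm stops. A *run* is an execution with arbitrary choices among optimal solutions in both steps.

All our costs are finite. The neighborhood pricing of Lokhande et al. therefore has a single non-dominated subproblem, and its exact version coincides with this rule.

### 2.2 Flexible Dual Optimal Inequalities

For feasible $g$ and $d\in g$, the removal charge of Lokhande et al. equals
$$\Xi_{dg}=\epsilon+\sum_{d'\in g\setminus\{d\}}w_{dd'}.$$
Here $\epsilon$ is a small constant. We assume $0<\epsilon\le1$ on our integer scale.

Let $\mathcal Z_d$ be the increasing list of distinct charges of $d$ in $\hat{\mathcal G}$. In each iteration, the entries of rank $\lceil k|\mathcal Z_d|/(K+1)\rceil$ for $1\le k\le K+1$ are kept as *thresholds*. Each charge is rounded up to a threshold $\Xi^+_{dg}$. We use only the following property of this rule.

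> **(T)** The largest entry of $\mathcal Z_d$ is always kept. The smallest is kept if and only if $|\mathcal Z_d|\le K+1$.

Our results therefore also hold for the rule that keeps the $K+1$ largest entries, whose thresholds are nested as $K$ grows.

The *setting* $K$ ranges over $\mathcal K=\{-1,0,1,\dots,\infty\}$. The setting $K=0$ gives varying DOIs, and $K=\infty$ keeps every entry. We write $K=-1$ for CG without DOIs, and then put $\Xi^+_{dg}=\infty$.

Let $\omega_{d1}<\omega_{d2}<\cdots$ be the thresholds of $d$, and put $\omega_{d0}=0$. The dual RMP with F-DOIs minimizes the sum of variables $\pi_{dz}\in[0,\omega_{dz}-\omega_{d,z-1}]$ subject to
$$\sum_{d\in g}\ \sum_{z:\,\omega_{dz}\le\Xi^+_{dg}}\pi_{dz}\ge v(g)\qquad\forall g\in\hat{\mathcal G}.\tag{1}$$
Pricing uses $\pi_d=\sum_z\pi_{dz}$.

### 2.3 The RMP as a Packing of Offers

**Claim 1.** *The prices used in pricing minimize $\pi(\mathcal D)$ over $\pi\ge0$ subject to*
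$$\sum_{d\in g}\min(\pi_d,\Xi^+_{dg})\ge v(g)\qquad\forall g\in\hat{\mathcal G}.\tag{2}$$

**Proof.** For $K=-1$ this is the ordinary dual RMP. Otherwise the inner sum in Eq 1 is at most $\min(\pi_d,\Xi^+_{dg})$, so Eq 1 implies Eq 2 with the same objective value. Conversely, take a solution of Eq 2 and distribute each $\pi_d$ over $\pi_{d1},\pi_{d2},\dots$ in order, discarding any excess. This satisfies Eq 1 and does not increase the objective. ∎

Eq 2 says that $\pi(S)\ge\tau$ for every $S\subseteq g$, where
$$\tau=v(g)-\sum_{d\in g\setminus S}\Xi^+_{dg}\le v(S).$$
When $\tau>0$ we call $(S,\tau)$ an *offer* of value $\tau$. The RMP is thus the packing LP over all offers. We call its primal variables *flows*. The *load* of a record is the total flow on offers containing it.

More generally, a **removal scheme** may use in each iteration any finite set of offers with two properties:

- It contains $(g,v(g))$ for every $g\in\hat{\mathcal G}$.
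- In each offer $(S,\tau)$, the set $S$ lies in a generated hypothesis and $0<\tau\le v(S)$.

The strongest is the *complete scheme*, which offers every such $S$ of positive value at its true value. No removal scheme generates a hypothesis twice, so every run has at most $2^n$ iterations.

We determine prices by complementary slackness. If a feasible flow and feasible prices are complementary, both are optimal. Then *every* optimal price vector is tight on the offers carrying that flow and vanishes on the constraints it leaves slack.

### 2.4 Related Approaches

*Later DOIs.* Haghani et al. (2022) combine F-DOIs with inequalities based on swaps and observe speedups of up to a factor of 130. You et al. (2026) learn dual inequalities from data. The evidence for acceleration in these works is computational. We know of no earlier proof that DOIs can change the iteration count by a superpolynomial factor in either direction.

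*Lower bounds.* In the dual, CG is Kelley's cutting plane method. Nemirovski's example (Nesterov 2004, Section 3.3) makes that method exponentially slow on a convex function over a ball, by choosing among the minimizers of a degenerate model. Klein and Young (2015) prove polynomial lower bounds for Dantzig–Wolfe methods. Dadush et al. (2022) note the lack of general quantitative guarantees for the standard cutting plane loop. None of these results concerns DOIs.

*Borrowed ideas.* Making an LP algorithm count in binary goes back to Klee and Minty (1972), and is central to Friedmann et al. (2011). The tight constraints of our counter are modeled on the description of superincreasing knapsacks (Laurent and Sassano 1992). The use of odd cycles to halve a flow is standard.

## 3 Counting with Column Generation

MWSP gives every record capacity one. Section 3.1 shows how to simulate small shared capacities using small weights. Section 3.2 uses these capacities to build a counter.

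### 3.1 Pools

A *core* is an instance together with disjoint pairs of records $Q_1,\dots,Q_M$, called *pools*. In the *pooled RMP*, the two constraints of $Q_i$ are replaced by one: the two loads must sum to at most $4^{-i}$. In its dual, both records of a pool have the same price. To pool a single record, we pair it with a dummy that is blocked from the rest of the core. The pool capacities sum to less than $1/3$.

**Proposition 1.** *Let the positive integer $\bar v$ bound the value of every core hypothesis, and let $B=19\bar v$. One can add $15M$ scaffold records, with new weights in $\{B,2B\}$, so that the following holds under every removal scheme.*

*(a) At most $28M$ hypotheses of positive value contain a scaffold record. Each of them contains at most one core record and has value at most $B$ times its size.*

*(b) Suppose an iteration generates a core hypothesis or stops the run. Then the core prices are dual optimal for the pooled RMP over the core offers. Moreover, the scaffold contributes exactly one entry, $B+\epsilon$, to the list $\mathcal Z_d$ of each pooled record $d$.*

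We call the iterations in (b) *core iterations*. By (a), a run has at most $28M$ other iterations. In Section 4 we therefore describe only cores, and analyze only core iterations using the pooled RMP.

### 3.2 The Counter

Fix $m\ge1$. The counter consists of the records $R=\{x_j,y_j,z_j: j\in[m]\}$. Each *level* $\{x_j,y_j\}$ is a pool of capacity $b_j$, with $b_{j+1}=b_j/4$. The record $z_j$ is blocked from $y_j$ and from every $x_l$ with $l>j$. All other pairs in $R$ are allowed with weight $0$. Define *gains*
$$\phi(x_j)=2m,\qquad\phi(y_j)=1,\qquad\phi(z_j)=2,$$
and constants
$$\Phi=\phi(R)=2m^2+3m,\qquad U=4\Phi,\qquad V=5\Phi.$$

Each level also has a *partner* $q_j$, allowed only with $x_j$, with weight $U$. Level $j$ is *closed* once $\{x_j,q_j\}$ has been generated, and *open* before that.

For $J\subseteq[m]$, with $\max\emptyset=0$, define the feasible set
$$X(J)=\{x_j:j\in J\}\cup\{y_j:j\in J,\ j<\max J\}\cup\{z_j:j\ge\max J\}.$$
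Say that $J'$ *precedes* $J$ if the smallest element of their symmetric difference lies in $J'$. This orders all $2^m$ subsets, from $[m]$ down to $\emptyset$. For $j\notin J$, the set $J^j=(J\cap[j-1])\cup\{j\}$ precedes $J$.

Let $\rho^J$ give the price $V+\phi(X(J^j))$ to $x_j$ and $y_j$ for each $j\notin J$, and price zero to the rest of $R$.

**Claim 2.**

*(i) If $J'$ precedes $J$, then $\rho^J(X(J'))\ge V+\phi(X(J'))$. Equality holds for $J'=J^j$.*

*(ii) Put flow $b_j$ on $X(J^j)$ for each $j\notin J$. This fills the levels outside $J$, leaves slack in the levels in $J$, and has total less than $\frac43b_1$.*

*(iii) The unique maximizer of $\phi(S)-\rho^J(S)$ over feasible $S\subseteq R$ is $X(J)$, and $\rho^J(X(J))=0$.*

**Proof.** (i) Let $j\in J'\setminus J$ be the first difference. If $j=\max J'$, then $J'=J^j$ and $x_j$ is the only priced record in $X(J')$, giving equality. Otherwise $X(J')$ contains both $x_j$ and $y_j$, so its price is at least $2V>V+\Phi$.

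(ii) A level $j\notin J$ meets only $X(J^j)$, and meets it in one record. A level $i\in J$ has load at most $2\sum_{j>i}b_j<\frac23b_i$. The total is a geometric sum.

(iii) A positive price exceeds every gain, so a maximizer avoids the levels outside $J$. It contains $x_l$ for each $l\in J$, because inserting $x_l$ and deleting $z_1,\dots,z_{l-1}$ would gain at least $2m-2(l-1)>0$. Hence $z_j$ is unavailable for $j<\max J$, and there the maximizer takes $y_j$ whenever $j\in J$. For $j\ge\max J$ it takes $z_j$, which gains more than $y_j$. ∎

## 4 Application: Entity Resolution

Section 4.1 separates F-DOIs from varying DOIs. Section 4.2 builds gadgets that detect the setting. Section 4.3 uses them to make any interval of settings slow, and Section 4.4 extends this to any pattern. Section 4.5 bounds the RMP value during slow runs, and Section 4.6 works through a small case.

### 4.1 An Exponential Speedup from One Threshold

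Take the counter, its partners, and two records $h,h'$. Put $h$ in pool 1 and the levels in pools $2,\dots,m+1$. Set $w_{hh'}=V$, and set $w_{hd}=\phi(d)$ and $w_{h'd}=0$ for $d\in R$. Apply Proposition 1 with $\bar v=2V$. The instance has $n=19m+18$ records.

The pair $\{h,h'\}$ is a clear match with a weak attraction to records that are strongly attached elsewhere. A varying DOI sees only the strong attachment.

**Proposition 2.** *On this instance every run with $K\le0$ takes more than $2^m$ iterations. Every run with $K\ge1$ takes at most $30(m+1)\le 2n$.*

**Proof.** Let $K\le0$, and write $G(J)=\{h,h'\}\cup X(J)$. Suppose the core hypotheses generated so far are exactly the $G(J')$ with $J'$ preceding $J$. This holds initially with $J=[m]$.

The rounded charges of $x_j$ and $y_j$ exceed $\bar v$, so no offer drops these records. By Claim 2(i), the prices $\rho^J$, extended by zero, are feasible. They are complementary to the flow of Claim 2(ii), placed on the hypotheses $G(J^j)$.

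That flow has total below $1/12$. It leaves slack in every constraint except the levels outside $J$, whose prices are then fixed by tightness. So the optimal prices are unique. By Claim 2(iii), $G(J)$ is the unique best hypothesis containing $h$ and $h'$, and its reduced profit is at least $V$. Every other core hypothesis, lacking $h$ or $h'$, has value at most $U<V$. Hence $G(J)$ is generated next, and by induction all $2^m$ sets $G(J)$ are generated.

Now let $K\ge1$. Every core offer contains a pooled record, so unpooled records have load below $1/3$ and price zero. In particular, a closed level has price at least $U$. So when a hypothesis containing $h$ is generated, it contains $h'$ and avoids the closed levels.

For a record $d$ in an open level, $\mathcal Z_d\subseteq\{\phi(d)+\epsilon,B+\epsilon\}$. The list of each $z_j$ has at most one entry. By (T), these charges are not rounded. This has two consequences.

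- An open level has price at most $2m+\epsilon\le\Phi$. A larger price could be lowered without violating Eq 2. So its partner pair has reduced profit at least $3\Phi$.
- Suppose a hypothesis containing $h$ has been generated and no level has closed since. It offers $\{h,h'\}$ at value at least $V-3m\epsilon\ge V-\Phi$. So every core hypothesis containing $h$ has reduced profit at most $2\Phi$.

Thus, while some level is open, each core iteration that generates a hypothesis containing $h$ is followed by one that closes a level. Once all levels are closed, the only core hypothesis that can be generated is $\{h,h',z_1,\dots,z_m\}$. There are at most $2m+2$ core iterations and at most $28(m+1)$ others. ∎

### 4.2 Detecting the Number of Thresholds

We now make the counter immune to removals, and add gadgets that can switch it off. Put
$$W=V+\Phi,\qquad H=3mW,\qquad A=H-\Phi,\qquad\Omega=2H.$$

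**Substitutes.** Take the counter and its partners. For each $d\in R$ add a *substitute* $\bar d$, and let $\bar R$ be the set of substitutes. The record $\bar d$ is blocked from $d$, and is allowed with weight $0$ with the rest of $R\cup\bar R$. Add a pooled record $h$ with
$$w_{hd}=W+\phi(d),\qquad w_{h\bar d}=W\qquad\forall d\in R.$$

A *counter hypothesis* is a feasible subset of $\{h\}\cup R\cup\bar R$ that contains $h$. For feasible $S\subseteq R$, the counter hypothesis
$$E(S)=\{h\}\cup S\cup\{\bar d:d\in R\setminus S\}$$
has value $H+\phi(S)$. Every other counter hypothesis misses both $d$ and $\bar d$ for some $d$, so its value is at most
$$H-W+\Phi=H-V.\tag{3}$$

**Probes.** A *probe* has a pooled *host* $u$, an integer $k\ge0$ and a number $\Delta\in\{3\Phi,4\Phi\}$. It adds unpooled records $u',e,e',e''$, and records $p_1,\dots,p_k$ that are each pooled with a dummy. Its allowed pairs are those inside the following hypotheses.

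| Name | Records | Weights | Value |
|---|---|---|---|
| pad $i$ | $\{e,p_i\}$ | $w_{ep_i}=2\Omega+i$ | $2\Omega+i$ |
| main | $\{u,u',e\}$ | $w_{ue}=\Omega,\ w_{uu'}=A,\ w_{u'e}=0$ | $\Omega+A$ |
| rival | $\{e,e',e''\}$ | $w_{ee'}=\Omega,\ w_{e'e''}=\Delta,\ w_{ee''}=0$ | $\Omega+\Delta$ |

Once these have been generated, $\mathcal Z_e$ consists of $\Omega+\epsilon$ and $k$ entries above $2\Omega$. No other hypothesis of positive value can add an entry. By (T), the charge of $e$ in the main and the rival is $\Omega+\epsilon$ if $K\ge k$. We then call the probe *sharp*. If $K<k$, the rounded charge exceeds $2\Omega$, and we call the probe *blunt*.

**Fixed Floors.** A *fixed floor* has host $h$ and adds two unpooled records $e,e'$. It has no pads. Its main is the pair $\{h,e\}$, of weight $\Omega+H-V$. Its rival is the pair $\{e,e'\}$, of weight $\Omega$.

Probes and fixed floors are *gadgets*. Each gadget has its own copies of the records it adds.

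**The Instance $I(k_1,k_2)$.** Let $-1\le k_1\le k_2\le\infty$ with $k_1$ finite. Start from the counter with partners, substitutes and $h$.

- *Upper gadget.* If $k_2<\infty$, attach to $h$ a probe with $k_2+1$ pads and $\Delta=4\Phi$. Otherwise attach a fixed floor.
- *Lower gadget.* If $k_1\ge0$, add a pooled record $a$, and attach to it a probe with $k_1$ pads and $\Delta=3\Phi$. Also allow the *trigger* $\{h,a\}$, with weight $H+A-\Phi$.

Pool 1 holds $a$, or two dummies if $a$ is absent. Pool 2 holds $h$. The levels come next, followed by the records $p_i$. Let $\kappa$ be the total number of pads, and apply Proposition 1 with $\bar v=2\Omega+\kappa$. The instance has $\Theta(m+\kappa)$ records.

Every core offer either contains a pooled record or lies inside a rival. Hence, in every core iteration,
$$\text{unpooled core records outside the rivals have price zero.}\tag{4}$$

**Claim 3.** *Consider the offers arising from the pads, main and rival of one gadget, and let $0<\mu\le1/4$. There is a flow on these offers that puts load $\mu$ on the host. There are also prices, feasible for these offers, that are complementary to the flow provided the host's pool is full. All such prices satisfy $\pi_e\ge\Omega$, and give the host the price*
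$$A-\epsilon\ \text{ (sharp)},\qquad A-\Delta\ \text{ (blunt)},\qquad H-V\ \text{ (fixed floor)}.$$
*Under them, every hypothesis inside the gadget has reduced profit at most $4\Phi$.*

**Proof.** Let $\nu$ be the total capacity of the pools of the $p_i$, so that $\mu+\nu<1$. Fill these pools using the pads. Put flow $\mu$ on the main and $1-\mu-\nu$ on the rival. In the sharp case, also put flow $\mu+\nu$ on the offer $(\{e',e''\},\Delta-\epsilon)$. Slackness and tightness force the following.

- *Sharp:* $\pi_{u'}=0$ and $\pi_{e'}+\pi_{e''}=\Delta-\epsilon$. Hence $\pi_e=\Omega+\epsilon$ and $\pi_u=A-\epsilon$.
- *Blunt:* $\pi_{u'}=\pi_{e'}=\pi_{e''}=0$. Hence $\pi_e=\Omega+\Delta$ and $\pi_u=A-\Delta$.
- *Fixed floor:* $\pi_{e'}=0$. Hence $\pi_e=\Omega$ and $\pi_h=H-V$.

In a probe they also force $\pi_{p_i}=2\Omega+i-\pi_e>0$.

It remains to check the proper subsets of positive value, which occur only in probes. The sets $\{u,e\}$ and $\{e,e'\}$ have value $\Omega\le\pi_e$. In a blunt probe, $\{u,u'\}$ and $\{e',e''\}$ are not offered and have reduced profit $\Delta$. In a sharp probe they are offered at values $A-\epsilon$ and $\Delta-\epsilon$, which equal their prices, and they have reduced profit $\epsilon$. ∎

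**Claim 4.** *In every run, the first core iterations generate all pads, mains and rivals, and nothing else.*

**Proof.** We use induction, showing also that each gadget generates its pads, then its main, then its rival. A core hypothesis that contains no gadget's record $e$ has value below $\Omega$.

Consider an unfinished gadget. Its unpooled records have load below one, so they have price zero. Its pooled records have price zero until they appear in an offer. Among the hypotheses containing its $e$, the best is therefore a missing pad if there is one, and otherwise the main. After the main is generated, the host's price is at least the value of the main, and the rival is best. In each case the reduced profit is at least $\Omega$.

For a finished gadget, apply Claim 3 with $\mu$ equal to the capacity of its host. All hypotheses inside it have reduced profit at most $4\Phi<\Omega$. So each core iteration advances an unfinished gadget until none remains. ∎

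We call these iterations the *setup*.

### 4.3 Any Interval of Settings Can Be Slow

**Proposition 3.** *On $I(k_1,k_2)$, every run with $k_1\le K\le k_2$ takes more than $2^m$ iterations. Every run with any other setting takes $O(m+\kappa)$. The lower bound also holds on $I(-1,\infty)$ for every removal scheme, and on $I(0,\infty)$ for the complete scheme.*

**Proof.** **(A) Slow settings.** Let $k_1\le K\le k_2$. The upper gadget is blunt or fixed, and in both cases its host price in Claim 3 is $H-V$. The lower gadget, if present, is sharp. Suppose that the core hypotheses generated since the setup are exactly the $E(X(J'))$ with $J'$ preceding $J$.

Place the flow of Claim 2(ii) on the hypotheses $E(X(J^j))$. It loads $h$ by less than $1/48$, while the capacity of $h$ is $1/16$. Fill the pools of the hosts using the flows of Claim 3. Take the prices $\rho^J$ on $R$, the prices of Claim 3 on the gadgets, and zero elsewhere.

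By Claim 2(i), each generated $E(X(J'))$ has price at least its value, with equality for $J'=J^j$. By Eq 3, an offer on a proper subset of it has value at most $H-V=\pi_h$, and such an offer contains $h$. So the prices are feasible and complementary to the flow. Slackness and tightness then force all optimal prices to agree with them on $R$, the substitutes, the partners and the hosts.

By Claim 2(iii) and Eq 3, the unique best counter hypothesis is $E(X(J))$, with reduced profit in $[V,V+\Phi]$. Partner pairs and hypotheses inside gadgets have reduced profit at most $4\Phi<V$. The trigger has reduced profit
$$(H+A-\Phi)-(H-V)-\pi_a=V-\Phi+(A-\pi_a).\tag{5}$$
Since $\pi_a=A-\epsilon$, this is less than $V$. So $E(X(J))$ is generated next, and the run passes through all $2^m$ subsets $J$.

The instance $I(-1,\infty)$ has no probe, and there the argument uses only the definition of a removal scheme. Under the complete scheme, a probe behaves as in the sharp case of Claim 3 with $\epsilon=0$. This gives the statement for $I(0,\infty)$.

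**(B) Fast settings.** We first show that
$$\pi_h\ge H-2\Phi\tag{6}$$
holds permanently, starting before any counter hypothesis is generated.

If $K>k_2$, the upper probe is sharp. After the setup it always offers $\{h,h'\}$ at value $A-\epsilon$. Since $\pi_{h'}=0$ by Eq 4, we obtain Eq 6.

If $K<k_1$, the lower probe is blunt, and the upper gadget is blunt or fixed. In the first core iteration after the setup, the prices are found as in (A) with $J=[m]$, except that now $\pi_a=A-3\Phi$. By Eq 5 the trigger has reduced profit $V+2\Phi$, which is larger than that of any other core hypothesis. So the trigger is generated. From then on $\pi_h+\pi_a\ge H+A-\Phi$, and it suffices to prove $\pi_a\le A$.

Suppose that $\pi_a>A$ in some later core iteration, and fix an optimal flow. The pool of $a$ is full, with load $1/4$. The trigger carries at most $1/16$, so some offer inside the lower main carries positive flow and is tight. This offer contains $a$. It must also contain $e$, since otherwise its value would be at most $A<\pi_a$. Its value is at most $\Omega+A$, so $\pi_e<\Omega$.

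The constraint of the rival now gives $\pi_{e'}+\pi_{e''}>\Delta$. Hence $e'$ or $e''$ has load one, and no offer on $\{e',e''\}$ carries flow. Every other offer containing $e'$ or $e''$ contains $e$. Together with the flow inside the main, these offers load $e$ by more than one. This contradiction proves Eq 6.

By Eq 6, every counter hypothesis has reduced profit at most $3\Phi<U$. As long as none has been generated, an open level lies in no core offer and has price zero, so its partner pair has reduced profit $U$. Hence no counter hypothesis is generated before all levels are closed.

After that, Eq 4 shows that each $x_j$ and $y_j$ has price at least $U$, more than its gain, while the substitutes and the $z_j$ have price zero. The only counter hypothesis that can be generated is then $E(\{z_1,\dots,z_m\})$. There are $O(m+\kappa)$ other hypotheses of positive value, including those of the scaffold, and none is generated twice. ∎

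### 4.4 Any Pattern of Settings Can Be Slow

Call $\mathcal P\subseteq\mathcal K$ *eventually constant* if, for some integer $k\ge1$, it contains either all or none of $k,k+1,\dots,\infty$.

**Proposition 4 (Main Result).** *Let $\mathcal P$ be nonempty and eventually constant from $k$ on. For every $m\ge1$ there is an instance with $n$ records, $m\le n=O(k(m+k))$, and integer weights bounded by a polynomial in $n$, such that:*

- *for every $K\in\mathcal P$, every run takes more than $2^m$ iterations;*
- *for every $K\notin\mathcal P$, every run takes $O(n)$ iterations.*

*The implied constants are absolute. For fixed $\mathcal P$, the slow runs take $2^{\Theta(n)}$ iterations.*

**Proof.** Write $\mathcal P$ as a union of at most $k+2$ intervals whose finite endpoints are at most $k$. Take the disjoint union of the corresponding instances $I(k_1,k_2)$, blocking all pairs between them. Each component has $O(m+k)$ records and allowed weights $O(m^3+k)$. The blocking weight is therefore also polynomial in $n$.

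Every offer lies in one component, and the thresholds of a record depend only on its own component. So optimal prices restrict to optimal prices on each component. A generated hypothesis is also a best hypothesis in its component. Hence the iterations that generate hypotheses in a given component, together with the final iteration, form a run on that component.

Apply Proposition 3. If $K\in\mathcal P$, some component is slow. Otherwise each component takes a number of iterations linear in its size. ∎

For example, $\mathcal P=\{-1,\dots,k\}$ shows that the step from $k$ to $k+1$ can give an exponential speedup, for every $k$. The choice $\mathcal P=\{0,1,\dots,\infty\}$ makes every setting with DOIs exponentially slower than plain CG. With $\mathcal P=\{5\}$, the only slow setting is the one suggested by Lokhande et al.

### 4.5 The RMP Value During a Slow Run

The exponential delay need not be spent on the last digits of the objective.

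**Proposition 5.** *Add $r$ isolated pairs of weight $V-1$ to the instance of Proposition 2 or 4. The bound for fast runs grows by $r$. During the first $2^m$ iterations of a slow run, the RMP value is at most a fraction $O(m/r)$ of the integer optimum in the first case. In the second case, for fixed $\mathcal P$, the fraction is $O(m^2/r)$.*

**Proof.** The first statement follows from the argument for disjoint unions above. For the rest, regard the new pairs as part of the core of a slow component. Until its counter finishes, each of its core iterations has a hypothesis of reduced profit at least $V$. So no new pair is generated during that time.

The RMP value is therefore at most the LP value of the original instance. By Proposition 1(a), giving each original record the price $B$ of its component is dual feasible. This bounds the LP value by $O(mV)$ in the first case and $O(m^2V)$ in the second. The integer optimum is at least $r(V-1)$. ∎

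For $r\ge m$ the enlarged instance has $n=\Theta(r)$ records. With $T=2^m$, the two fractions are $O(\log T/n)$ and $O(\log^2T/n)$.

### 4.6 Numerical Example

Take $m=2$ in Section 4.1, so that $V=70$ and $U=56$. With varying DOIs or none, the first four core iterations are as follows.

| $J$ | Prices of levels 1, 2 | Records joined to $\{h,h'\}$ | Reduced profit |
|---|---|---|---|
| $\{1,2\}$ | $0,\ 0$ | $x_1,y_1,x_2,z_2$ | 81 |
| $\{1\}$ | $0,\ 81$ | $x_1,z_1,z_2$ | 78 |
| $\{2\}$ | $78,\ 0$ | $x_2,z_2$ | 76 |
| $\emptyset$ | $78,\ 76$ | $z_1,z_2$ | 74 |

The level prices count in binary while $h$ keeps price zero. With $K\ge1$, the first hypothesis already forces $\pi_h\ge70-4\epsilon$, and the next core iteration closes a level.

## 5 Conclusions

We have shown that the iteration count of CG with F-DOIs can follow any eventually constant pattern of linear and exponential behavior in $K$. There are two mechanisms. A finer threshold can correct a price that would otherwise stay wrong for exponentially many iterations. It can also correct a price whose error would have led pricing to a decisive column. Consequently, no fixed setting is within a polynomial factor of another on all instances.

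Our instances are artificial, and they do not contradict the reported gains on benchmark data. The analysis assumes exact arithmetic, exact pricing and one new column per iteration. It leaves open heuristic pricing, the addition of many columns at once, and DOIs based on swaps.

## Appendix: Proof of Proposition 1

We construct the scaffold in Section A.1, compute its flows in Section A.2, and prove part (b) in Section A.3.

### A.1 Construction

For each stage $k=1,\dots,2M$, add records $c^k_0,\dots,c^k_4$ and $t^k$. Define *blocks* $C^k_l=\{c^k_l,c^k_{l+1}\}$, with $l$ taken modulo 5, and enlarge them as follows.

- Add $c^{k+1}_0$ to $C^k_1$ if $k<2M$.
- Add $t^k$ to $C^k_2$ if $k$ is odd, and to $C^k_3$ if $k$ is even.

For each pool $Q_i=\{x,y\}$, add records $s,s',s''$. Add two *exit* blocks $\{t^{2i},x\}$ and $\{t^{2i-1},y\}$, and four *path* blocks
$$\{x,s\},\quad\{s,s'\},\quad\{s',s''\},\quad\{s'',y\}.$$

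The new allowed pairs are those inside blocks. A pair inside a three-element block is a *side* and has weight $B$. A two-element block has weight $B$ if it contains a core record, and $2B$ otherwise.

There are $15M$ new records, $16M$ blocks and at most $12M$ sides. The only triangles of allowed pairs through a scaffold record are the three-element blocks. So blocks are maximal feasible hypotheses, and every hypothesis of positive value containing a scaffold record is a block or a side. This proves (a).

Let $\pi^0$ equal $B$ on the scaffold and zero on the core. Then $v(C)=\pi^0(C)$ for each block $C$.

### A.2 Saturating Flows

Suppose that no side carries flow and every scaffold record has load one. In stage $k$, the records $c^k_1,\dots,c^k_4$ force $C^k_0,C^k_2,C^k_4$ to carry a common flow $f_k$, and $C^k_1,C^k_3$ to carry $1-f_k$. The record $c^k_0$ gives $2f_1=1$ and $2f_k=f_{k-1}$. Thus $f_k=2^{-k}$.

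Fix $Q_i=\{x,y\}$ and put $\beta=4^{-i}$. The exit blocks load $x$ by $\beta$ and $y$ by $1-2\beta$. The path blocks carry $f,1-f,f,1-f$ for some $f$. The capacities of $x$ and $y$ are respected exactly when
$$1-2\beta\le f\le1-\beta.$$
In particular, every block carries positive flow, and the scaffold puts total load $2-\beta$ on $Q_i$.

### A.3 Core Iterations

In a core iteration, no hypothesis has reduced profit above $\bar v$. Let $\pi$ be the prices, and let $\gamma$ be an optimal flow for the RMP.

**An Auxiliary LP.** Consider the packing LP on the scaffold and the pooled records, with unit capacities. Its columns are the blocks and sides $C$, and the singletons of pooled records $d$. Their values are
$$v'(C)=\min(v(C),\pi(C)),\qquad v'(\{d\})=\min(\bar v,\pi_d).$$
Note that $\delta_C=v(C)-v'(C)$ lies in $[0,\bar v]$.

Let $\gamma'$ give each $C$ the total flow of the offers on $C$, and give each $\{d\}$ the total flow of the core offers containing $d$. The loads are the same as under $\gamma$, and $\pi$ is dual feasible for the auxiliary LP.

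If $\gamma'$ uses $C$, then some offer on $C$ is tight, so $\pi(C)\le v(C)$. If it uses $\{d\}$, then some core offer containing $d$ is tight, so $\pi_d\le\bar v$. Thus $\gamma'$ and $\pi$ are complementary, and $\gamma'$ is optimal for the auxiliary LP.

**A Second Optimal Price Vector.** We construct $\pi'=\pi^0+\eta$ with $\eta(C)=-\delta_C$ for every block $C$. All blocks are then tight in the auxiliary LP.

For a pool $\{x,y\}$, the four path equations leave one free parameter and give $|\eta_x-\eta_y|\le2\bar v$. Choose the smallest $\eta_x$ for which $\eta_x\ge v'(\{x\})$ and $\eta_y\ge v'(\{y\})$. One of the two singletons is then tight, and $\eta_x,\eta_y\in[0,3\bar v]$. The path and exit equations give $|\eta_d|\le4\bar v$ for $d=s,s',s'',t^{2i-1},t^{2i}$.

Now solve the stages in the order $k=2M,\dots,1$. Move the known terms for $t^k$ and $c_0^{k+1}$ to the right-hand sides. The five equations of a stage then form an odd cycle, so each unknown is half a signed sum of the right-hand sides. By induction,
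$$|\eta_{c^k_l}|\le\tfrac12(5\bar v+4\bar v+9\bar v)=9\bar v.$$

Since $B=19\bar v$, the vector $\pi'$ is positive on the scaffold. Each side has price at least $2B-18\bar v>B$, so its constraint is strictly slack. Hence $\pi'$ is dual feasible.

For each pool, take the flow of Section A.2 with $f=1-2\beta$ if $\{x\}$ is tight, and with $f=1-\beta$ otherwise. Put flow $\beta$ on $\{x\}$ in the first case and on $\{y\}$ in the second. This saturates every record and uses only tight columns. So $\pi'$ is optimal.

**The Pooled RMP.** By complementary slackness with $\pi'$, the flow $\gamma'$ saturates the scaffold and uses no side. It therefore has the form found in Section A.2, and every block carries flow.

Blocks are maximal, so each has been generated. This gives the statement about $\mathcal Z_d$, since a pooled record lies in exactly two blocks, both pairs of weight $B$. It also gives $\pi(C)\ge v(C)$ for each block, while tightness gives the reverse inequality. The alternating sum of the four path equations then yields $\pi_x=\pi_y$.

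Finally, the scaffold loads $Q_i$ by $2-4^{-i}$. The core offers therefore load it by at most $4^{-i}$, with equality if its price is positive. So the restrictions of $\gamma$ and $\pi$ to the core are feasible and complementary for the pooled RMP. This proves (b). ∎
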